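\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\gap}{\operatorname{gap}}

\title{Exact Relaxation of Binary Minimization Problems\\ with Integral Constraints and Nonlinear Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact relaxation theorem of Burger, Dong and Hinterm\"uller for binary problems with total variation regularization is extended in two directions. First, $m$ integral constraints are admitted. Thresholding then fails, already for a volume constraint. It is shown that every function $u$ of bounded variation with values in $[0,1]$ can nevertheless be rounded to a binary function with the same $m$ integrals. The cost is at most $c_d$ times the perimeter of $m$ equal balls of total volume $\int u$. Here $c_d<3$ in every dimension $d\ge2$, $c_d\to1$ as $d\to\infty$, and no factor below $1$ is possible. This leads to an exact relaxation with an explicit concave penalty, which is independent of the domain, the data and the constraint functions, and which vanishes for $m=0$. Second, without constraints, the worst-case relaxation gap is computed for every bounded continuous objective. A weak-* continuous objective relaxes exactly for all linear terms and all regularization weights if and only if it is concave along nonnegative directions. Applications to optimal design and image reconstruction are given.
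\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{full}
\min_{(u,v)\in BV(\Omega;\{0,1\})\times\mathcal V}
H(u,v):=F\Big(v,\int_\Omega A(v)\,u\dd x\Big)+\int_\Omega G(v)\,u\dd x+\beta J(u).
\end{equation}
Here $\Omega\subset\R^d$, $d\ge2$, is bounded, open and connected, $\beta>0$, and $\mathcal V$ is a nonempty set. For an integer $m\ge0$, the maps
\[
F:\mathcal V\times\R^m\to\R\cup\{+\infty\},\qquad
A:\mathcal V\to L^1(\Omega;\R^m),\qquad G:\mathcal V\to L^1(\Omega)
\]
are arbitrary, except that \eqref{full} should have a point of finite value. We write $J(u)=|Du|(\Omega)$ for the total variation, $\Per(E)=J(\chi_E)$ for the perimeter in $\Omega$, and $BV(\Omega;S)$ for the functions of bounded variation with values in $S$. The indicator function of $\{u>t\}$ is denoted by $u^t$.

For $m=0$, \eqref{full} is the model of Burger, Dong and Hinterm\"uller \cite{BDH}, which includes binary denoising and two-phase segmentation. Since $F$ may be infinite, its second argument can express a volume constraint in optimal design, prescribed moments, or any fidelity term built from $m$ linear measurements.

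The main result of \cite{BDH}, Theorem~2.7 there, concerns $m=0$ and rests on the coarea argument also used in \cite{CEN}. It states that if $(\bar u,\bar v)$ minimizes $H$ over $BV(\Omega;[0,1])\times\mathcal V$, then $(\bar u^t,\bar v)$ solves \eqref{full} for almost every $t\in(0,1)$. Theorems~2.14 and~2.15 of \cite{BDH} assert the same under a volume constraint, but these two statements are false (Example~\ref{ex:volume}). For the isoperimetric profile, DeFord, Lavenant, Schutzman and Solomon \cite{DLSS} showed that the relaxation yields only the convex envelope. Representer theorems \cite{Boyer,BC} provide solutions of convex problems with finitely many constraints that take finitely many values, and the fractional vertices of discretized problems are studied in \cite{MS}. Such solutions need not be binary. Lyapunov's convexity theorem and sum-up rounding \cite{MK} do give binary functions, with exactly or approximately the right integrals, but they do not bound the perimeter in terms of $J(u)$.

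Our first result is such a bound. Let $\omega_d$ be the volume of the unit ball and set
\begin{equation}\label{defs}
\begin{gathered}
P_m(s):=d\,\omega_d^{1/d}\,m^{1/d}s^{1-1/d},\qquad
W(u):=\int_\Omega\min\{u,1-u\}\dd x,\\
c_d:=2^{-1/d}\,d^{1/(d-1)}\,\frac{d}{d-1}.
\end{gathered}
\end{equation}
Thus $P_m(s)$ is the perimeter of $m$ disjoint equal balls of total volume $s$, and $W(u)$ is the $L^1$-distance from $u$ to the binary functions. We have $c_d\le c_2=2\sqrt2$ and $c_d\to1$ as $d\to\infty$. We show that $u$ can be rounded with its $m$ integrals preserved exactly, at a cost of at most
\[
\beta c_d\min\Big\{P_m\Big(\int_\Omega u\dd x\Big),\ \tfrac32P_m(W(u))\Big\}.
\]
It follows that adding $\kappa\beta P_m(W(u))$ to $H$ makes the relaxation to $[0,1]$ exact for every problem \eqref{full} once $\kappa\ge\frac32c_d$ (Theorem~\ref{thm:full}). For $m=0$ the added term is zero. For each $m\ge1$ and each domain, the statement is false for $\kappa<1$.

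Our second result determines how far thresholding itself reaches. Eliminating $v$ from the model of \cite{BDH} leaves $\beta J$ plus a concave functional of $u$. We prove that concavity between \emph{ordered} pairs of functions suffices, and that for weak-* continuous functionals it is also necessary (Theorem~\ref{thm:char}). Necessity comes from an exact formula for the worst-case relaxation gap (Theorem~\ref{thm:gap}).

Several ingredients have predecessors. On an interval, matching $m$ integrals with $O(m)$ jumps is the subject of \cite{HR,SW}. For $u\equiv\frac12$ and no linear term, a perimeter of order $m^{1/d}$ follows from the polynomial ham sandwich theorem \cite{ST}. The scalings $m^{1/d}$ and $s^{1-1/d}$ are familiar from the width estimates of Gromov and Guth \cite{Guth1,Guth2}, and we use the averaging over lattice translations found in \cite{Guth1}. Moving in the kernel of the constraints and freezing saturated variables is the method of Beck and Fiala \cite{BF}. Exact concave penalties, with weights depending on the data, are classical in zero-one programming \cite{Rag}, and Visintin \cite{Vis} combined nonconvex potentials with the coarea formula. Concavity along nonnegative directions is known from submodular maximization \cite{CCPV}. We have not found the rounding inequality, the exact relaxation under constraints, or the gap formula in the literature.

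Section~2 treats integral constraints, and Section~3 treats nonlinear objectives. Section~4 contains applications, and Section~5 concludes.

\section{Exact relaxation in BV-space with integral constraints}

We use four standard facts from \cite{AFP}. None requires regularity of $\partial\Omega$.
\begin{enumerate}
\item[(B1)] For $u\in BV(\Omega;[0,1])$ we have $u=\int_0^1u^t\dd t$ and $J(u)=\int_0^1J(u^t)\dd t$ \cite[Thm.~3.40]{AFP}.
\item[(B2)] A sequence in $BV(\Omega;[0,1])$ on which $J$ is bounded has a subsequence converging a.e.\ and in $L^1(\Omega)$. This follows from local compactness \cite[Thm.~3.23]{AFP} and the uniform bound. Along the subsequence, $J$ is lower semicontinuous and integrals against $L^1$-functions converge.
\item[(B3)] Let $\Omega$ be partitioned into finitely many cells of finite perimeter, and let $\alpha_{XY}\ge0$ be the area in $\Omega$ of the common reduced boundary of the cells $X$ and $Y$. If $w$ is constant on each cell, then $J(w)=\sum_{\{X,Y\}}\alpha_{XY}|w(X)-w(Y)|$ \cite[Sect.~4.4]{AFP}.
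\item[(B4)] Let $Z\subset E\subset\Omega$ be Borel sets of finite perimeter and $R>0$. For almost every $y\in\R^d$, the ball $B=B_R(y)$ satisfies
\[
\Per(Z\cup(E\cap B))-\Per(Z)=\big(|D\chi_E|-|D\chi_Z|\big)(B\cap\Omega)+\mathcal H^{d-1}\big((E\setminus Z)\cap\partial B\big).
\]
This is the gluing formula \cite[Thm.~3.84]{AFP}. Indeed, by Fubini's theorem, for almost every $y$ the sphere is null for $|D\chi_E|+|D\chi_Z|$, and $\mathcal H^{d-1}$-almost all of its points in $\Omega$ are Lebesgue points of $\chi_E$ and $\chi_Z$.
\end{enumerate}
Integration of (B4) with respect to $y$ gives
\begin{equation}\label{average}
\frac1{|B_R|}\int_{\R^d}\big[\Per(Z\cup(E\cap B_R(y)))-\Per(Z)\big]\dd y
=\Per(E)-\Per(Z)+\frac dR\,|E\setminus Z|.
\end{equation}

\subsection{An auxiliary problem}

Let $g\in L^1(\Omega)$ and $a\in L^1(\Omega;\R^m)$. We first study the minimization of
\[
I_g(u):=\int_\Omega g\,u\dd x+J(u)
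\]
when $\int_\Omega a\,u\dd x$ is prescribed. Level sets of relaxed minimizers do not solve this problem in general.

\begin{example}\label{ex:volume}
Take $g=0$ and the constraint $\int_\Omega u\dd x=V$, where $0<V<|\Omega|$. The only relaxed minimizer is the constant $V/|\Omega|$, with value $0$. Its level sets are $\emptyset$ and $\Omega$, and both are infeasible. The binary minimum is attained by (B2), and it is positive. This contradicts \cite[Thms.~2.14 and~2.15]{BDH}. The proof given there treats the volume of a minimizer of $I_{g+\lambda}$ as a continuous function of $\lambda\in\R$. Here that volume jumps from $|\Omega|$ to $0$ at $\lambda=0$.
\end{example}

We shall cut the level sets into small pieces and adjust the weights of the pieces. Fix sets $S_1,\dots,S_N\subset\Omega$ of finite perimeter. For a further set $Z$ of finite perimeter and $\pi\in\R^N$, put
\begin{align*}
w_{Z,\pi}&:=\chi_Z+\sum_i\pi_i\chi_{S_i\setminus Z},\\
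L(Z,\pi)&:=\Per(Z)+\sum_i\pi_i\big[\Per(Z\cup S_i)-\Per(Z)\big].
\end{align*}
Call $(Z,\pi)$ \emph{admissible} if all $\pi_i\ge0$ and $w_{Z,\pi}\le1$ a.e. The sum of the weights may exceed $1$.

\begin{lemma}\label{lem:finite}
If $(Z,\pi)$ is admissible, there is $w\in BV(\Omega;[0,1])$ with
\[
\int_\Omega a\,w\dd x=\int_\Omega a\,w_{Z,\pi}\dd x,\qquad
I_g(w)\le\int_\Omega g\,w_{Z,\pi}\dd x+L(Z,\pi).
\]
Moreover, up to null sets, $w=1$ on $Z$, $w=0$ outside $Z\cup\bigcup_iS_i$, and $\{0<w<1\}$ is covered by at most $m$ of the sets $S_i$.
\end{lemma}

\begin{proof}
The sets $Z,S_1,\dots,S_N$ generate a finite partition of $\Omega$, whose null cells we discard. We modify $(Z,\pi)$ in steps, keeping it admissible and keeping $Z$ a union of cells. Write $w=w_{Z,\pi}$. By (B3), $L(Z,\pi)=\sum_{\{X,Y\}}\alpha_{XY}\ell_{XY}$, where
\[
\ell_{XY}=\begin{cases}
0,& X,Y\subset Z,\\
1-w(Y),& X\subset Z,\ Y\not\subset Z,\\
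\sum_i\pi_i|\chi_{S_i}(X)-\chi_{S_i}(Y)|,& X\not\subset Z,\ Y\not\subset Z.
\end{cases}
\]
In all cases $\ell_{XY}\ge|w(X)-w(Y)|$, with equality if at least one of the two cells lies in $Z$. This has two consequences. First, $J(w)\le L(Z,\pi)$. Second, enlarging $Z$ to $\{w=1\}$ leaves $w$ unchanged and does not increase $L$. We make this enlargement at the start and after each step.

Call $i$ \emph{active} if $\pi_i>0$ and $|S_i\setminus Z|>0$. If more than $m$ indices are active, there is $\xi\in\R^N\setminus\{0\}$, supported on the active indices, with
\[
\sum_i\xi_i\int_{S_i\setminus Z}a\dd x=0 .
\]
Along the line $\pi+s\xi$, the vector $\int_\Omega a\,w\dd x$ is constant and $\int_\Omega g\,w\dd x+L$ is affine. Choose the sign of $\xi$ so that the latter is nonincreasing in $s$. Admissibility confines each active weight to $[0,1]$, so there is a largest $s\ge0$ for which $(Z,\pi+s\xi)$ is admissible. Replace $\pi$ by $\pi+s\xi$. Then an active weight has become zero, or $w=1$ on a cell outside $Z$.

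The set $Z$ only grows, and it does so inside $\bigcup_iS_i$. An inactive index stays inactive. Hence the process stops after finitely many steps, with at most $m$ active indices. The final $w$ has all the stated properties.
\end{proof}

We say that $w$ is \emph{compatible} with $u$ if
\[
\int_\Omega a\,w\dd x=\int_\Omega a\,u\dd x\quad\text{and}\quad w=u\ \text{ a.e.\ on }\{u=0\}\cup\{u=1\}.
\]
This relation is transitive. It is preserved under $L^1$-limits of $[0,1]$-valued functions $w$, and under $(u,w)\mapsto(1-u,1-w)$. With $M(u):=\int_{\{u<1\}}u\dd x$ we have
\begin{equation}\label{symmetry}
M(u)+M(1-u)=|\{0<u<1\}|,\qquad I_{-g}(1-u)=I_g(u)-\int_\Omega g\dd x .
\end{equation}
The next lemma shrinks the region where a function is not binary.

\begin{lemma}\label{lem:step}
For $u\in BV(\Omega;[0,1])$ and $R>0$ there is $w\in BV(\Omega;[0,1])$, compatible with $u$, such that
\[
|\{0<w<1\}|\le m\,\omega_dR^d,\qquad I_g(w)\le I_g(u)+\frac dR\,M(u).
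\]
\end{lemma}

\begin{proof}
Let $n\in\mathbb N$. By (B1) there is $\tau\in(0,1)$ such that the sets $E_k=\{u>(k+\tau)/n\}$, $0\le k<n$, satisfy $\frac1n\sum_k\Per(E_k)\le J(u)$. Put $u_n=\frac1n\sum_k\chi_{E_k}$ and $Z=E_{n-1}$. Then
\[
|u_n-u|\le1/n,\qquad \{u=1\}\subset Z\subset E_k\subset\{u>0\},\qquad \Per(Z)\le nJ(u).
\]

Let $h=n^{-2}$, $\theta=(1+\sqrt d\,h/R)^{-d}$ and $y_0\in[0,h)^d$. As pieces $S_i$ take the sets $E_k\cap B_R(y)$, where $0\le k<n$ and $y$ runs through the points of $y_0+h\mathbb Z^d$ for which $B_R(y)$ meets $\Omega$. Give each piece the weight $\theta h^d/(n|B_R|)$. If $\nu(x)$ is the number of lattice points in $B_R(x)$, then
\[
w_{Z,\pi}=1=u_n\ \text{ on }Z,\qquad
w_{Z,\pi}=\frac{\theta h^d\nu}{|B_R|}\,u_n\ \text{ on }\Omega\setminus Z .
\]
For large $n$, comparison of volumes gives $\omega_d(R-\sqrt d\,h)^d\le h^d\nu\le\omega_d(R+\sqrt d\,h)^d$. Hence $(Z,\pi)$ is admissible, and $w_{Z,\pi}\to u$ as $n\to\infty$, uniformly in $x$ and $y_0$.

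By \eqref{average}, the mean of $L(Z,\pi)$ over $y_0\in[0,h)^d$ equals
\[
(1-\theta)\Per(Z)+\frac\theta n\sum_k\Per(E_k)+\frac{\theta d}R\int_{\Omega\setminus Z}u_n\dd x .
\]
Since $1-\theta=O(n^{-2})$ and $\Omega\setminus Z\subset\{u<1\}$, this is at most $J(u)+\frac dRM(u)+O(1/n)$. Choose $y_0$ for which $L(Z,\pi)$ does not exceed its mean, and apply Lemma~\ref{lem:finite}. The resulting functions $w_n$ agree with $u$ wherever $u\in\{0,1\}$, and they satisfy
\begin{gather*}
|\{0<w_n<1\}|\le m\,\omega_dR^d,\qquad \int_\Omega a\,w_n\dd x\to\int_\Omega a\,u\dd x,\\
\limsup_{n\to\infty}I_g(w_n)\le I_g(u)+\frac dRM(u).
\end{gather*}
By (B2), a subsequence converges a.e.\ to a compatible $w$ that obeys the bound on $I_g$. The bound on the measure follows from Fatou's lemma, because $\chi_{\{0<w<1\}}\le\liminf_n\chi_{\{0<w_n<1\}}$ a.e.\ along the subsequence.
\end{proof}

Iterating the lemma gives the rounding inequality.

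\begin{theorem}\label{thm:round}
Let $g\in L^1(\Omega)$, $a\in L^1(\Omega;\R^m)$ and $u\in BV(\Omega;[0,1])$. There is $w\in BV(\Omega;\{0,1\})$, compatible with $u$, such that
\begin{equation}\label{round}
I_g(w)\le I_g(u)+c_d\min\Big\{P_m\Big(\int_\Omega u\dd x\Big),\ \tfrac32P_m(W(u))\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
If $m=0$, a suitable $u^t$ with $0<t<1$ will do, by (B1). So assume that $m\ge1$ and that $u$ is not binary.

\emph{Step 1.} We construct a compatible binary $w$ with
\begin{equation}\label{stepone}
I_g(w)\le I_g(u)+c_dP_m(M(u)).
\end{equation}
Since $M(u)\le\int_\Omega u\dd x$, this gives the first bound in \eqref{round}.

Write $M=M(u)>0$ and define $r$ by $m\,\omega_dr^d=M$, so that $P_m(M)=dM/r$. Put $q=d^{-1/(d-1)}$ and $R_k=2^{1/d}rq^k$. Starting from $u_0=u$, we construct functions $u_k$ with
\[
\min\{M(u_k),M(1-u_k)\}\le Mq^{kd}.
\]
Given $u_k$, apply Lemma~\ref{lem:step} with radius $R_{k+1}$ to $(u_k,g)$ or to $(1-u_k,-g)$, according to which term attains the minimum. In the second case, subtract the result from $1$. We obtain $u_{k+1}$, compatible with $u_k$, such that
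\[
|\{0<u_{k+1}<1\}|\le2Mq^{(k+1)d},\qquad
I_g(u_{k+1})\le I_g(u_k)+\frac{dMq^{kd}}{R_{k+1}} .
\]
By \eqref{symmetry}, the induction continues. For $l\ge k$ we have $u_l=u_k$ outside $\{0<u_k<1\}$. Thus $(u_k)$ converges in $L^1$ to a binary function $w$ compatible with $u$. Lower semicontinuity and $q^{d-1}=1/d$ yield
\[
I_g(w)-I_g(u)\le\frac{dM}{2^{1/d}rq}\sum_{k\ge0}q^{k(d-1)}
=\frac{2^{-1/d}}{q(1-1/d)}\,P_m(M)=c_dP_m(M).
\]

\emph{Step 2.} Write $W=W(u)>0$ and $\Omega_+=\{u>\frac12\}$. The second bound in \eqref{round} is invariant under $(u,g)\mapsto(1-u,-g)$, so we may assume $\int_{\Omega_+}(1-u)\dd x\le W/2$. Let $u_-=\min\{2u,1\}$ and $u_+=\max\{2u-1,0\}$. Then, using (B1) for the second identity,
\[
u=\tfrac12(u_-+u_+),\qquad J(u)=\tfrac12\big(J(u_-)+J(u_+)\big),\qquad M(1-u_+)\le W .
\]
Set $\sigma=1-2\chi_{\Omega_+}$, $\lambda=c_dP_m'(W)$ and $\tilde g=g+\lambda\sigma$. Step~1, applied to $(1-u_+,-\tilde g)$, gives a binary $w_+$ compatible with $u_+$ such that $I_{\tilde g}(w_+)\le I_{\tilde g}(u_+)+c_dP_m(W)$. The function $\hat u=\frac12(u_-+w_+)$ is compatible with $u$. By convexity of $J$ it satisfies $I_{\tilde g}(\hat u)\le I_{\tilde g}(u)+\frac12c_dP_m(W)$, that is,
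\begin{equation}\label{half}
I_g(\hat u)+\lambda\int_\Omega\sigma(\hat u-u)\dd x\le I_g(u)+\tfrac12c_dP_m(W).
\end{equation}
Outside $\Omega_+$ we have $\hat u=u\le\frac12$, and on $\Omega_+$ we have $\hat u\in\{\frac12,1\}$. Therefore
\[
M(\hat u)=\int_{\Omega\setminus\Omega_+}\hat u\dd x+\int_{\Omega_+}(1-\hat u)\dd x=W+\int_\Omega\sigma(\hat u-u)\dd x .
\]
Apply Step~1 to $(\hat u,g)$. Since $P_m$ is concave, the resulting binary $w$ satisfies
\[
I_g(w)\le I_g(\hat u)+c_dP_m(W)+\lambda\int_\Omega\sigma(\hat u-u)\dd x .
\]
Together with \eqref{half}, this is the second bound.
\end{proof}

\subsection{The full problem}

For $\kappa\ge0$ we relax \eqref{full} to
\begin{equation}\label{relaxed}
\min_{(u,v)\in BV(\Omega;[0,1])\times\mathcal V}H_\kappa(u,v):=H(u,v)+\kappa\beta P_m(W(u)).
\end{equation}
The added term is concave and $L^1$-continuous in $u$. It does not involve $F$, $A$ or $G$, and it vanishes if $u$ is binary or $m=0$.

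\begin{theorem}\label{thm:full}
Let $\mu$ be the infimum in \eqref{full}.
\begin{enumerate}
\item[(i)] If $\kappa\ge\frac32c_d$, the infimum in \eqref{relaxed} equals $\mu$. For every minimizer $(\bar u,\bar v)$ of \eqref{relaxed} there is a binary $w$, equal to $\bar u$ wherever $\bar u\in\{0,1\}$, such that $(w,\bar v)$ minimizes both problems.
\item[(ii)] If $m\ge1$ and $\kappa>\frac32c_d$, then \eqref{full} and \eqref{relaxed} have the same minimizers. The value $\kappa=5$ qualifies in every dimension $d\ge2$.
\item[(iii)] If $(\bar u,\bar v)$ minimizes \eqref{relaxed} with $\kappa=0$, then
\[
0\le\mu-H(\bar u,\bar v)\le\beta c_d\min\Big\{P_m\Big(\int_\Omega\bar u\dd x\Big),\ \tfrac32P_m(W(\bar u))\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Given $(u,v)\in BV(\Omega;[0,1])\times\mathcal V$, apply Theorem~\ref{thm:round} with $a=A(v)$ and $g=G(v)/\beta$. Replacing $u$ by $w$ changes neither argument of $F$. Hence
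\[
\mu\le H(w,v)\le H(u,v)+\beta c_d\min\Big\{P_m\Big(\int_\Omega u\dd x\Big),\ \tfrac32P_m(W(u))\Big\},
\]
which proves (iii). In particular,
\[
\mu\le H(w,v)\le H_\kappa(u,v)-\big(\kappa-\tfrac32c_d\big)\beta P_m(W(u)).
\]
Since $H_\kappa=H$ for binary functions, (i) follows. Under the hypotheses of (ii), a minimizer of \eqref{relaxed} has the finite value $\mu$, and the last inequality forces $W(\bar u)=0$. Finally, $\frac32c_d\le3\sqrt2<5$.
\end{proof}

\subsection{Sharpness}

Constraints can force a binary function to pay for $m$ small balls, while a relaxed function spreads out almost for free.

\begin{proposition}\label{prop:sharp}
For every $\Omega$ and $m\ge1$ there are $a\in L^\infty(\Omega;\R^m)$ and, for small $s>0$, functions $u_s\in BV(\Omega;[0,1])$ with
\[
\int_\Omega u_s\dd x=W(u_s)=s,\qquad J(u_s)=O(s),
\]
such that every binary $w$ with $\int_\Omega a\,w\dd x=\int_\Omega a\,u_s\dd x$ satisfies $J(w)\ge P_m(s)-O(s)$. The implied constants do not depend on $s$ or $w$.
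\end{proposition}

\begin{proof}
Choose balls $B_j\Subset B_j'\Subset\Omega$, $1\le j\le m$, with the $B_j'$ disjoint. Put $a_j=\chi_{B_j}$ and $u_s=\frac sm\sum_j\chi_{B_j}/|B_j|$. The claims about $u_s$ hold as soon as $u_s\le\frac12$.

Let $w$ be binary with $\int_{B_j}w\dd x=s/m$ for all $j$. We may assume $J(w)\le P_m(s)$. By the relative isoperimetric inequality in $B_j'$, one of the numbers $\int_{B_j'}w\dd x$ and $\int_{B_j'}(1-w)\dd x$ is $O(s)$. For small $s$ it must be the first, since the second is at least $|B_j|-s/m$. Fix $\zeta_j\in C_c^\infty(B_j';[0,1])$ with $\zeta_j=1$ on $B_j$. The Sobolev inequality in $BV(\R^d)$, with the isoperimetric constant, gives
\[
P_1(s/m)\le d\,\omega_d^{1/d}\|\zeta_jw\|_{L^{d/(d-1)}}\le|D(\zeta_jw)|(\R^d)\le|Dw|(B_j')+O(s).
\]
Sum over $j$ and use $mP_1(s/m)=P_m(s)$.
\end{proof}

Since $s=o(P_m(s))$, neither $c_d$ nor $\frac32c_d$ in \eqref{round} can be replaced by a number below $1$. In particular, the constant in the first bound is asymptotically optimal as $d\to\infty$. Now take $G=0$ and let $F$ impose the constraints of the proposition. A penalty $\beta\psi(W(u))$ can then be exact for all problems \eqref{full} only if
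\[
\liminf_{s\to0}\frac{\psi(s)}{P_m(s)}\ge1 .
\]
This excludes $\kappa<1$ in \eqref{relaxed}. It also excludes every fixed multiple of $W(u)$, and hence of the smaller quantity $\int_\Omega u(1-u)\dd x$.

The order $m^{1/d}$ in Theorem~\ref{thm:full}(iii) is attained as well. Divide a cube of side $l$ in $\Omega$ into $m=k^d$ equal cubes, and minimize $\beta J$ among functions with mean $\frac12$ on each of them. The relaxed minimum is $0$. By the relative isoperimetric inequality in each small cube, the binary minimum is at least $C(d)\beta\,l^{d-1}m^{1/d}$ with $C(d)>0$.

\section{Exact relaxation for nonlinear objectives}

We now drop the constraints and the penalty. Let $\mathcal U$ be the set of measurable functions $u:\Omega\to[0,1]$ with the $L^1$-metric, and let $\Phi:\mathcal U\to\R$ be bounded and continuous. Consider the objective
\begin{equation}\label{nonlinear}
\Phi(u)+\int_\Omega g\,u\dd x+\beta J(u).
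\end{equation}
Let $\gap(g,\beta)\ge0$ be its infimum over $BV(\Omega;\{0,1\})$ minus its infimum over $BV(\Omega;[0,1])$. We compare $\Phi$ with
\[
\widehat\Phi(u):=\int_0^1\Phi(u^t)\dd t,
\]
the Lov\'asz extension \cite{Lov} of its restriction to binary functions. The integrand is right-continuous in $t$. Moreover, $\widehat\Phi$ is continuous on $\mathcal U$, by dominated convergence and the identity $\int_0^1\|u^t-w^t\|_{L^1}\dd t=\|u-w\|_{L^1}$.

\subsection{The relaxation gap}

We first construct a dense family of functions for which a linear term can exclude all binary competitors except the level sets. Fix a ball $B_r(x_0)\Subset\Omega$. Let $\rho_0(x)=\psi(|x-x_0|)$, where $\psi$ is smooth and nonincreasing, $\psi=2$ near $0$, $\psi=-1$ on $[r,\infty)$, and $\psi'<0$ wherever $-1<\psi<2$. Let $\mathcal D$ be the group of smooth diffeomorphisms of $\Omega$ that equal the identity outside a compact subset. For $T\in\mathcal D$ put
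\[
u_T:=\min\{1,\max\{0,\rho_0\circ T\}\}.
\]

\begin{lemma}\label{lem:dense}
The functions $u_T$, $T\in\mathcal D$, are dense in $\mathcal U$.
\end{lemma}

\begin{proof}
Let $u\in\mathcal U$ and $\varepsilon>0$. Approximation by continuous functions and Vitali's covering theorem give finitely many disjoint open balls $B_j\Subset\Omega$, with centers $x_j$, and numbers $t_j\in(0,1)$ such that
\[
\Big|\Omega\setminus\bigcup_jB_j\Big|+\sum_j\int_{B_j}|u-t_j|\dd x<\varepsilon .
\]
Choose distinct points $y_j$ with $\rho_0(y_j)=t_j$. On a connected manifold of dimension at least two, compactly supported diffeomorphisms act transitively on ordered tuples of distinct points of any fixed length \cite{MV}. So there is $T\in\mathcal D$ with $T(x_j)=y_j$ for all $j$.

Let $S_\tau\in\mathcal D$ be the flow of the field $-\sum_j\zeta_j(x)(x-x_j)$, where $\zeta_j$ is smooth, positive in $B_j$ and zero elsewhere. As $\tau\to\infty$ we have $S_\tau\to x_j$ pointwise on $B_j$, and so $u_{T\circ S_\tau}\to t_j$ there. Hence $\|u_{T\circ S_\tau}-u\|_{L^1}<\varepsilon$ for large $\tau$.
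\end{proof}

\begin{lemma}\label{lem:rigid}
Let $T\in\mathcal D$ and $\rho=\rho_0\circ T$. Let $\mathcal C$ consist of the constants $0$ and $1$ and the functions $\chi_{\{\rho>t\}}$, $0\le t\le1$. There is $g_0\in C_c^\infty(\Omega)$ such that $I_{g_0}\ge0$ on $BV(\Omega;[0,1])$, $I_{g_0}(u_T)=0$, and every binary $w$ with $I_{g_0}(w)=0$ belongs to $\mathcal C$.
\end{lemma}

\begin{proof}
Take $\eta\in C_c^\infty((-1,2);[0,1])$ with $\{\eta=1\}=[0,1]$. The field $z=\eta(\rho)\nabla\rho/|\nabla\rho|$, extended by zero, is smooth and compactly supported in $\Omega$. With $g_0=\operatorname{div}z$ we obtain
\[
I_{g_0}(w)=|Dw|(\Omega)-\int_\Omega z\cdot Dw\ge0 .
\]
Equality holds exactly when $Dw$ is $\nabla\rho$ times a nonnegative measure concentrated on $\{0\le\rho\le1\}$. This is the case for $w=u_T$.

Suppose that equality holds for a binary $w$, and put $\tilde w=w\circ T^{-1}$. By a change of variables, $D\tilde w$ is $\nabla\rho_0$ times a nonnegative measure concentrated on the annulus $\{0\le\rho_0\le1\}$. In $B_r(x_0)$, the derivatives of $\tilde w$ along all infinitesimal rotations about $x_0$ therefore vanish. Since $d\ge2$, the function $\tilde w$ is radial there, and it is nonincreasing in the radius. It is also constant on each of the connected open sets $\{\rho_0>1\}$ and $\{\rho_0<0\}$. Thus $\tilde w$ is constant, or it is the indicator function of a ball centered at $x_0$ whose boundary lies in the annulus. This means $w\in\mathcal C$.
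\end{proof}

These two lemmas show that, in the worst case over the linear term and the weight $\beta$, no rounding procedure loses less than thresholding.

\begin{theorem}\label{thm:gap}
For every bounded continuous $\Phi:\mathcal U\to\R$,
\[
\sup_{g\in L^\infty(\Omega),\ \beta>0}\gap(g,\beta)=\sup_{u\in\mathcal U}\big(\widehat\Phi(u)-\Phi(u)\big).
\]
\end{theorem}

\begin{proof}
For $u\in BV(\Omega;[0,1])$, (B1) gives
\begin{equation}\label{layer}
\int_0^1\Big[\Phi(u^t)+\int_\Omega g\,u^t\dd x+\beta J(u^t)\Big]\dd t
=\widehat\Phi(u)+\int_\Omega g\,u\dd x+\beta J(u).
\end{equation}
This proves ``$\le$''. For the converse, by Lemma~\ref{lem:dense} and continuity, it suffices to bound the left-hand side of the assertion from below by $\delta:=\widehat\Phi(u_T)-\Phi(u_T)$ for each $T\in\mathcal D$. Take $\rho$, $\mathcal C$ and $g_0$ from Lemma~\ref{lem:rigid}, and let $\varepsilon>0$.

The function $V(t)=|\{\rho>t\}|$ is continuous and strictly decreasing on $[0,1]$, with values in $(0,|\Omega|)$. Since $\mathcal C$ is totally ordered, $w\mapsto\int_\Omega w\dd x$ maps it isometrically onto the compact set $\{0\}\cup[V(1),V(0)]\cup\{|\Omega|\}$. Hence there is a polynomial $\varphi$ with $|\Phi(w)-\varphi(\int_\Omega w\dd x)|\le\varepsilon$ on $\mathcal C$. Define $g_1\in L^\infty(\Omega)$ by
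\[
-g_1=\begin{cases}
\text{the mean of }\varphi'\text{ over }[0,V(1)]&\text{on }\{\rho>1\},\\
\varphi'(V(\rho))&\text{on }\{0\le\rho\le1\},\\
\text{the mean of }\varphi'\text{ over }[V(0),|\Omega|]&\text{on }\{\rho<0\}.
\end{cases}
\]
The map $V\circ\rho$ carries Lebesgue measure on $\{0\le\rho\le1\}$ to Lebesgue measure on $[V(1),V(0)]$. So $\int_\Omega g_1w\dd x=\varphi(0)-\varphi(\int_\Omega w\dd x)$ for $w\in\mathcal C$, and
\begin{equation}\label{flat}
\Big|\Phi(w)+\int_\Omega g_1w\dd x-\varphi(0)\Big|\le\varepsilon\qquad\text{for all }w\in\mathcal C .
\end{equation}

For $g=g_1+\beta g_0$, the objective \eqref{nonlinear} becomes $\Phi(u)+\int_\Omega g_1u\dd x+\beta I_{g_0}(u)$. Averaging \eqref{flat} over the level sets of $u_T$ shows that its value at $u_T$ is at most $\varphi(0)+\varepsilon-\delta$, for every $\beta$.

Let $w_\beta$ be binary and within $1/\beta$ of the binary infimum. Comparison with $w=0$ gives $I_{g_0}(w_\beta)=O(1/\beta)$ as $\beta\to\infty$. In particular, $J(w_\beta)$ is bounded. By (B2), a subsequence converges to a binary $w$ with $I_{g_0}(w)=0$, and so $w\in\mathcal C$. By \eqref{flat} and $I_{g_0}\ge0$, the lower limit of the binary infima along this subsequence is at least $\varphi(0)-\varepsilon$. Therefore $\sup_\beta\gap(g_1+\beta g_0,\beta)\ge\delta-2\varepsilon$.
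\end{proof}

\subsection{A characterization of exactness}

We call $\Phi$ \emph{order-concave} if
\[
\Phi\big((1-s)u_0+su_1\big)\ge(1-s)\Phi(u_0)+s\Phi(u_1)
\]
for all $s\in[0,1]$ and all $u_0,u_1\in\mathcal U$ with $u_0\le u_1$.

\begin{theorem}\label{thm:char}
Let $\Phi:\mathcal U\to\R$ be bounded and continuous, and consider the following statements.
\begin{enumerate}
\item[(a)] $\gap(g,\beta)=0$ for all $g\in L^\infty(\Omega)$ and $\beta>0$.
\item[(b)] $\widehat\Phi\le\Phi$ on $\mathcal U$.
\item[(c)] $\Phi$ is order-concave.
\end{enumerate}
Then (a) and (b) are equivalent, and both follow from (c). If $\Phi$ is continuous in the weak-* topology of $L^\infty(\Omega)$, all three are equivalent.

If (b) holds and $\bar u$ minimizes \eqref{nonlinear} over $BV(\Omega;[0,1])$, for some $g\in L^1(\Omega)$ and $\beta>0$, then $\bar u^t$ is a minimizer for every $t\in[0,1)$.
\end{theorem}

\begin{proof}
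The equivalence of (a) and (b) follows from Theorem~\ref{thm:gap}.

Assume (c) and let $u\in\mathcal U$. For an interval $K\subset[0,1)$ put $u_K=|K|^{-1}\int_Ku^t\dd t$. If $K'$ and $K''$ are the left and right halves of $K$, then $u_{K''}\le u_{K'}$ and $u_K=\frac12(u_{K'}+u_{K''})$. By induction,
\[
\Phi(u)\ge\int_0^1\Phi(u_{K_n(t)})\dd t,
\]
where $K_n(t)$ is the dyadic interval of length $2^{-n}$ containing $t$. We have $u_{K_n(t)}\to u^t$ in $L^1$ whenever $|\{u=t\}|=0$, which excludes only countably many $t$. Dominated convergence gives (b).

Assume (b) and weak-* continuity, and let $u_0\le u_1$. For $i=0,1$, let $b_{i,n}$ be the indicator function of the set where the fractional part of $nx_1$ is less than $u_i(x)$. Then $b_{0,n}\le b_{1,n}$, and $b_{i,n}\to u_i$ in the weak-* sense. For simple functions $u_i$ this is the Riemann--Lebesgue lemma, and the general case follows by uniform approximation from above and below. The function $(1-s)b_{0,n}+sb_{1,n}$ thresholds to $b_{1,n}$ for $0\le t<s$ and to $b_{0,n}$ for $s\le t<1$. So (b) reads
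\[
\Phi\big((1-s)b_{0,n}+sb_{1,n}\big)\ge(1-s)\Phi(b_{0,n})+s\Phi(b_{1,n}).
\]
Letting $n\to\infty$ gives (c).

For the last assertion, \eqref{layer} and (b) show that $\bar u^t$ is a minimizer for almost every $t$. The remaining levels are covered by a standard limit argument (cf.\ \cite{CCCNP}). Given $t\in[0,1)$, take minimizing levels $t_n\downarrow t$. Then $\bar u^{t_n}\to\bar u^t$ in $L^1$, and \eqref{nonlinear} is lower semicontinuous.
\end{proof}

Weak-* continuity cannot be omitted from the converse: $\Phi(u)=\int_\Omega u^2(1-u)^2\dd x$ satisfies (b) but not (c). Applying the theorem with $\bar v$ fixed gives the following statement. The case $\Psi(u,v)=F(v)+\int_\Omega G(v)\,u\dd x$ contains \cite[Thm.~2.7]{BDH}.

\begin{corollary}
Let $\Psi:\mathcal U\times\mathcal V\to\R$ be such that $\Psi(\cdot,v)$ is bounded, continuous and order-concave for each $v$. If $(\bar u,\bar v)$ minimizes $\Psi(u,v)+\beta J(u)$ over $BV(\Omega;[0,1])\times\mathcal V$, then for every $t\in[0,1)$ the pair $(\bar u^t,\bar v)$ solves both this problem and its binary counterpart.
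\end{corollary}

\section{Applications}

\subsection{Composite membranes with prescribed volume}

Let $d=2$, $\alpha>0$ and $0<V<|\Omega|$. Let $\lambda_1(u)$ be the first Dirichlet eigenvalue of $-\Delta+\alpha u$. As in \cite[Sect.~4.3]{BDH}, but with the volume prescribed exactly, we minimize $\lambda_1(u)+\beta J(u)$ over binary $u$ with $\int_\Omega u\dd x=V$. This is \eqref{full} with $m=1$,
\[
\mathcal V=\{v\in H_0^1(\Omega):\|v\|_{L^2}=1\},\qquad A(v)=1,\qquad G(v)=\alpha v^2,
\]
and with $F(v,s)$ equal to $\int_\Omega|\nabla v|^2\dd x$ for $s=V$ and to $+\infty$ otherwise. Since $\frac32c_2P_1(s)=6\sqrt{2\pi s}$ and $6\sqrt{2\pi}<16$, Theorem~\ref{thm:full}(ii) shows that the optimal designs are exactly the minimizers of
\[
\lambda_1(u)+\beta J(u)+16\,\beta\sqrt{W(u)}
\]
over $u\in BV(\Omega;[0,1])$ with $\int_\Omega u\dd x=V$. The same constant serves for all $\Omega$, $\alpha$ and $V$.

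\subsection{Binary images from finitely many measurements}

Let $d=2$, let $\int_\Omega a\,u\dd x\in\R^m$ be a vector of measurements, and let $F$ be any fidelity function on $\R^m$. Suppose that $\bar u$ minimizes $F(\int_\Omega a\,u\dd x)+\beta J(u)$ over $BV(\Omega;[0,1])$. This is a convex problem when $F$ is convex. Apply Theorem~\ref{thm:round} to whichever of $\bar u$ and $1-\bar u$ has integral at most $|\Omega|/2$. We obtain a binary image $w$ with exactly the same measurements as $\bar u$ and
\[
J(w)\le J(\bar u)+4\sqrt{\pi m|\Omega|}.
\]
Its objective value is therefore within $4\beta\sqrt{\pi m|\Omega|}$ of the binary optimum. No smoothness or conditioning of the measurements enters the bound.

\subsection{Quadratic objectives and deblurring}

For $k\in L^1(\Omega\times\Omega)$, the functional $\Phi(u)=\iint k(x,y)u(x)u(y)\dd x\dd y$ is weak-* continuous on $\mathcal U$. By Theorem~\ref{thm:char}, it relaxes exactly for all $g$ and $\beta$ if and only if $\Phi(h)\le0$ for all bounded $h\ge0$. Concavity would require this inequality for sign-changing $h$ as well.

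For a second example, let $K:L^1(\Omega)\to L^2(\Omega)$ be a bounded blurring operator, and let $\vartheta$ be a $C^2$ volume cost with $\vartheta''\le-\|K\|^2$. Put
\[
\Phi(u)=\tfrac12\|Ku-f\|_{L^2}^2+\vartheta\Big(\int_\Omega u\dd x\Big).
\]
In a direction $h\ge0$, the second derivative of $\Phi$ is at most $\|Kh\|_{L^2}^2-\|K\|^2\|h\|_{L^1}^2\le0$. Thus thresholding is exact at every level $t\in[0,1)$. If $K$ is injective, $\Phi$ is strictly convex in every direction of mean zero. It is then not of the form $\inf_v\{F(v)+\int_\Omega G(v)\,u\dd x\}$ covered by \cite{BDH}.

\section{Conclusion}

Without constraints, a weak-* continuous objective relaxes exactly for all linear terms and all weights $\beta$ precisely when it is order-concave, and thresholding then recovers binary minimizers. Under $m$ integral constraints, the plain relaxation of \eqref{full} can have a gap of order $\beta m^{1/d}$ and no larger. The penalty $\kappa\beta P_m(W(u))$ removes this gap for all data.

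The smallest admissible $\kappa$ lies in $[1,\frac32c_d]$, and the best constant in the first bound of \eqref{round} lies in $[1,c_d]$. We have not determined either of them in a fixed dimension. Like the full relaxed problem in \cite{BDH}, problem \eqref{relaxed} is in general nonconvex, and its numerical solution is not addressed here.

\begin{thebibliography}{99}

\bibitem{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{BF} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.}, 3:1--8, 1981.

\bibitem{Boyer} C.~Boyer, A.~Chambolle, Y.~De~Castro, V.~Duval, F.~de~Gournay, and P.~Weiss. On representer theorems and convex regularization. \emph{SIAM J. Optim.}, 29:1260--1281, 2019.

\bibitem{BC} K.~Bredies and M.~Carioni. Sparsity of solutions for variational inverse problems with finite-dimensional data. \emph{Calc. Var. Partial Differential Equations}, 59:14, 2020.

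\bibitem{BDH} M.~Burger, Y.~Dong, and M.~Hinterm\"uller. Exact relaxation for classes of minimization problems with binary constraints. arXiv:1210.7507, 2012.

\bibitem{CCPV} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 40:1740--1766, 2011.

\bibitem{CCCNP} A.~Chambolle, V.~Caselles, D.~Cremers, M.~Novaga, and T.~Pock. An introduction to total variation for image analysis. In \emph{Theoretical Foundations and Numerical Methods for Sparse Recovery}. De Gruyter, 2010.

\bibitem{CEN} T.~F. Chan, S.~Esedo\u{g}lu, and M.~Nikolova. Algorithms for finding global minimizers of image segmentation and denoising models. \emph{SIAM J. Appl. Math.}, 66:1632--1648, 2006.

\bibitem{DLSS} D.~DeFord, H.~Lavenant, Z.~Schutzman, and J.~Solomon. Total variation isoperimetric profiles. arXiv:1809.07943, 2018.

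\bibitem{Guth1} L.~Guth. The width-volume inequality. \emph{Geom. Funct. Anal.}, 17:1139--1179, 2007.

\bibitem{Guth2} L.~Guth. Minimax problems related to cup powers and Steenrod squares. \emph{Geom. Funct. Anal.}, 18:1917--1987, 2009.

\bibitem{HR} C.~R. Hobby and J.~R. Rice. A moment problem in $L_1$ approximation. \emph{Proc. Amer. Math. Soc.}, 16:665--670, 1965.

\bibitem{Lov} L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, pages 235--257. Springer, 1983.

\bibitem{MK} P.~Manns and C.~Kirches. Multidimensional sum-up rounding for elliptic control systems. \emph{SIAM J. Numer. Anal.}, 58:3427--3447, 2020.

\bibitem{MS} P.~Manns and M.~Severitt. On discrete subproblems in integer optimal control with total variation regularization in two dimensions. arXiv:2403.09213, 2024.

\bibitem{MV} P.~W. Michor and C.~Vizman. $n$-transitivity of certain diffeomorphism groups. \emph{Acta Math. Univ. Comenian.}, 63:221--225, 1994.

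\bibitem{Rag} M.~Raghavachari. On connections between zero-one integer programming and concave programming under linear constraints. \emph{Oper. Res.}, 17:680--684, 1969.

\bibitem{ST} A.~H. Stone and J.~W. Tukey. Generalized ``sandwich'' theorems. \emph{Duke Math. J.}, 9:356--359, 1942.

\bibitem{SW} W.~Stromquist and D.~R. Woodall. Sets on which several measures agree. \emph{J. Math. Anal. Appl.}, 108:241--248, 1985.

\bibitem{Vis} A.~Visintin. Nonconvex functionals related to multiphase systems. \emph{SIAM J. Math. Anal.}, 21:1281--1304, 1990.

\end{thebibliography}
\end{document}
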